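\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{thrm}{Theorem}
\theoremstyle{remark}
\newtheorem{rmrk}[thrm]{Remark}
\newtheorem{exmp}[thrm]{Example}

\title{\bf A Short Consistency Proof for\\ Adaptive Multiple Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thijssen and Kappen proved that Adaptive Multiple Importance Sampling (AMIS) with flat re-weighting converges almost surely, under any adaptation rule, if the weighted samples are bounded in $L^r$ for some $r>1$. Their proof rests on a strong law of large numbers for mixingales. We give a self-contained proof, for every $r>1$, from one telescoping inequality. Its expectation bounds the $r$-th moment of the error. Substituting this bound back into the same inequality dominates the error by an absolutely convergent series, because $r+1/r>2$. No truncation, subsequence, maximal inequality or martingale convergence theorem is needed. We also derive consistency for AMIS with discarding and for diffusions with bounded controls.
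\end{abstract}

\section{Introduction}\label{sect:intro}

Importance sampling estimates an expected value by averaging weighted draws from a proposal distribution. A good proposal is seldom known beforehand, so it is natural to learn one from earlier draws. The samples then become dependent, and the classical law of large numbers no longer shows that the estimate converges.

Oh and Berger \cite{oh} studied such a scheme with flat re-weighting, in which each sample keeps the importance weight it received when it was drawn. The Adaptive Multiple Importance Sampling (AMIS) of Cornuet et al.\ \cite{cornuet} instead recomputes old weights by the balance heuristic, and a modified version of it was shown to be consistent in \cite{marin}. The main theorem of Thijssen and Kappen \cite[Theorem~1]{tk} concerns the flat scheme. It gives almost sure convergence for arbitrary adaptation and batch sizes, under a uniform moment bound of some order $r>1$. They observe that the errors are martingale differences, and then invoke Hansen's strong law for mixingales \cite{hansen}. Martingale strong laws were applied to adaptive sampling earlier, in \cite{lapeyre, miasojedow} for example.

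All the difficulty lies in the strong law, to which there are two well-known routes shorter than mixingale theory.

The first is martingale theory, where the required law is a case of Chow's theorem \cite{chow60, chow67}. One proves a moment inequality of von Bahr--Esseen type \cite{vbe}, or truncates to obtain second moments. One then applies either a weighted maximal inequality, or the martingale convergence theorem followed by Kronecker's lemma.

The second is the method of subsequences, as in Etemadi's proof of the classical law \cite{etemadi}. This is the most elementary earlier route that we know. After the same moment estimate or truncation, the Borel--Cantelli lemma gives convergence along a sparse sequence of sample sizes. The gaps are filled by monotonicity, for which the integrand must be split into its positive and negative parts. Delyon and Portier \cite{delyon} use such a splitting for adaptive sampling with second moments. General results that turn moment bounds for partial sums into almost sure convergence can be found in \cite{cohen}, and a dyadic argument for square integrable variables in \cite{abdesselam}. The recent short proofs of the strong law in \cite{curien, diskin} concern i.i.d.\ samples.

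Here we show that the second stage of both routes can be dropped: the inequality behind the moment estimate already gives almost sure convergence. The case $r=2$ shows how. If $S_N$ is a sum of martingale differences $D_i$ with $\E[D_i^2]\leq1$, then
\begin{align*}
S_N^2=\sum_{i=1}^N Z_i,\qquad Z_i=2S_{i-1}D_i+D_i^2 .
\end{align*}
Taking expectations gives $\E[S_N^2]\leq N$, and then Cauchy--Schwarz gives $\E|Z_i|\leq3\sqrt i$. So $\sum_i|Z_i|/i^2$ is finite almost surely, which forces $S_N^2/N^2\to0$.

The theorem is not new, and neither is the derivation of the moment estimate from a scalar inequality, see Chatterji \cite{chatterji}. Pathwise proofs of martingale inequalities are also an established technique \cite{acciaio}. Our contribution is the second use of the telescoping sum, with absolute values. We have not found this proof in the literature.

\paragraph{Outline.}
Section~\ref{sect:amis} defines the estimator. Section~\ref{sect:flat} contains the theorem and its entire proof. Sections~\ref{sect:discard} and~\ref{sect:wiener} take up the two applications made in \cite{tk}, to discarding and to diffusions, with proofs in Appendix~\ref{appendix:proof}.

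\section{The flat-AMIS estimator}\label{sect:amis}

We first fix the notation, which follows \cite{tk}. Let $Q$ be a probability measure and $h$ a real, $Q$-integrable function. The quantity to be estimated is $\psi=\E_Q[h(X)]$. Proposals are taken from a class $\mathcal P$ of probability measures, each of which satisfies, for all measurable $A$,
\begin{align}\label{eq:support}
P(A)=0\quad\Longrightarrow\quad Q(A\cap\{h\neq0\})=0 .
\end{align}
We write $dQ/dP$ for the density of the part of $Q$ that is absolutely continuous with respect to $P$. By Eq.~\eqref{eq:support} the singular part does not contribute to $\psi$, so
\begin{align}\label{eq:unbiased}
\E_P\left[h(X)\tfrac{dQ}{dP}(X)\right]=\psi\qquad\text{for all }P\in\mathcal P .
\end{align}

Iteration $k=1,2,\ldots$ of flat-AMIS has three steps.
\begin{description}
\item[Adaptation.] Select $P_k\in\mathcal P$ by any rule based on the past.
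\item[Generation.] Given the past, draw $X^k_1,\ldots,X^k_{N_k}$ independently from $P_k$.
\item[Output.] With $I_k=N_1+\cdots+N_k$, report
\begin{align*}
\hat\psi_k=\frac1{I_k}\sum_{l=1}^k\sum_{n=1}^{N_l}h(X^l_n)\tfrac{dQ}{dP_l}(X^l_n).
\end{align*}
\end{description}
As usual, the proposals and their densities are understood to depend measurably on the past.

List the terms $h(X^l_n)\frac{dQ}{dP_l}(X^l_n)$ in the order in which they are drawn, as $Y_1,Y_2,\ldots$. Then $\hat\psi_k$ is the average of the first $I_k$ of them. Let $\F_{i-1}$ be the $\sigma$-algebra of everything that precedes the $i$-th draw, including the choice of its proposal.

\section{Consistency from a telescoping sum}\label{sect:flat}

We now prove the theorem of Thijssen and Kappen under their hypothesis: there are $r>1$ and $C>0$ such that
\begin{align}\label{eq:bound}
\E_P\left[\left|h(X)\tfrac{dQ}{dP}(X)\right|^r\right]\leq C^r\qquad\text{for all }P\in\mathcal P .
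\end{align}

\begin{thrm}[Consistency of flat-AMIS]\label{thrm:flat}
Under Eq.~\eqref{eq:support} and~\eqref{eq:bound},
\begin{align*}
\frac1N\sum_{i=1}^NY_i\to\psi\qquad\text{a.s.\ as }N\to\infty .
\end{align*}
In particular $\hat\psi_k\to\psi$ almost surely as $I_k\to\infty$, whatever the batch sizes.
\end{thrm}

\begin{proof}
By Jensen's inequality Eq.~\eqref{eq:bound} persists when $r$ is lowered, so assume $1<r\leq2$. Put $D_i=(Y_i-\psi)/(2C)$ and $S_N=D_1+\cdots+D_N$, with $S_0=0$. Conditioning on $\F_{i-1}$ and using Eq.~\eqref{eq:unbiased} and~\eqref{eq:bound}, which also give $|\psi|\leq C$, we have
\begin{align*}
\E[D_i\mid\F_{i-1}]=0,\qquad \E|D_i|^r\leq1 .
\end{align*}
We must show that $S_N/N\to0$ almost surely.

Let $f(x)=|x|^r$, so $f'(x)=r\sgn(x)|x|^{r-1}$. Then $|f'(a)-f'(b)|\leq2r|a-b|^{r-1}$: for $ab\geq0$ because $t\mapsto t^{r-1}$ is subadditive, and for $ab<0$ because $|a|,|b|\leq|a-b|$. Integrating gives $f(x+y)-f(x)\leq f'(x)y+2|y|^r$, and telescoping gives
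\begin{align}\label{eq:path}
|S_N|^r\leq\sum_{i=1}^NZ_i,\qquad\text{where } Z_i=f'(S_{i-1})D_i+2|D_i|^r .
\end{align}
By H\"older's inequality,
\begin{align}\label{eq:holder}
\E|Z_i|\leq r\left(\E|S_{i-1}|^r\right)^{1-1/r}+2<\infty .
\end{align}
The first term of $Z_i$ has mean zero, since $S_{i-1}$ is $\F_{i-1}$-measurable. Taking expectations in Eq.~\eqref{eq:path} therefore yields
\begin{align}\label{eq:moment}
\E|S_N|^r\leq2N .
\end{align}
Substituting this in Eq.~\eqref{eq:holder} gives $\E|Z_i|\leq5\,i^{1-1/r}$. As $r+1/r>2$,
\begin{align*}
\E\left[\sum_{i=1}^\infty\frac{|Z_i|}{i^r}\right]\leq5\sum_{i=1}^\infty i^{\,1-r-1/r}<\infty .
\end{align*}
So $\sum_i|Z_i|/i^r$ is finite almost surely. Whenever it is finite, Eq.~\eqref{eq:path} and dominated convergence for series give
\[
\left|\frac{S_N}N\right|^r\leq\sum_{i=1}^\infty\frac{|Z_i|}{\max(i,N)^r}\to0\qquad\text{as }N\to\infty .\qedhere
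\]
\end{proof}

\begin{rmrk}
The theorem also covers a fixed number of iterations, with one batch extended sample by sample and the other batch sizes fixed. If the growing batch is the last, this is immediate. Otherwise apply the theorem to the samples up to and including that batch. The $M$ later samples may have to be redrawn for each total sample size $N$, but their contribution $R_N$ to the sum satisfies $\E|R_N|^r\leq(MC)^r$. Hence $\sum_N|R_N/N|^r$ has finite mean, and $R_N/N\to0$ almost surely.
\end{rmrk}

\begin{rmrk}
Only the two displayed properties of $D_i$ were used. We have thus also proved the strong law for $L^r$-bounded martingale differences that is quoted in \cite[Theorem~8]{tk}. Passing from $Z_i$ to $|Z_i|$ gives up cancellation, so the argument does not yield the sharp almost sure rate of convergence. Theorem~\ref{thrm:flat} asserts no rate, and no value $r>1$ is lost.
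\end{rmrk}

\section{Consistency with discarding}\label{sect:discard}

Early proposals tend to be poor. Thijssen and Kappen therefore propose discarding-AMIS, which at iteration $k\geq2$ omits the first $t_k<k$ batches and reports
\begin{align*}
\tilde\psi_k=\frac1{I_k-I_{t_k}}\sum_{I_{t_k}<i\leq I_k}Y_i ,
\end{align*}
where $I_0=0$. The estimates of Section~\ref{sect:flat} handle their choice $t_k=\lceil k/2\rceil$, and any rule that discards less.

\begin{thrm}\label{thrm:discard}
Assume Eq.~\eqref{eq:support} and~\eqref{eq:bound}, and let the batch sizes $N_k\geq1$ be deterministic. If $0\leq t_k\leq\lceil k/2\rceil$, then $\tilde\psi_k\to\psi$ almost surely as $k\to\infty$. The times $t_k$ may depend on the samples.
\end{thrm}
\begin{proof}
This is proved in Appendix~\ref{appendix:proof}.
\end{proof}

\begin{exmp}
In \cite[Remark~3]{tk} the only requirements are that $t_k$ be independent of the samples and that $I_k-I_{t_k}\to\infty$. For deterministic $t_k$ and $N_k$ this gives convergence in probability, by Eq.~\eqref{eq:moment} applied to the retained samples. It does not give almost sure convergence. Let $Q$ and all $P_k$ be uniform on $\{0,1\}$, and take $h(x)=x$, $N_k=\lceil\log_2(k+1)\rceil$ and $t_k=k-1$. The events $\{\tilde\psi_k=0\}$ are independent, with probabilities at least $1/(2k+2)$. Almost surely infinitely many of them occur, although $\psi=1/2$.
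\end{exmp}

\section{Consistency for diffusion processes}\label{sect:wiener}

Finally we recover the criterion for diffusions in \cite[Theorem~4]{tk}. Under $Q$, let $dX_t=\mu_tdt+\sigma_tdB_t$ on $[0,T]$, where $B$ is a Brownian motion. A sample is now a path together with its driving noise. Let $u$ be bounded and progressively measurable. By Girsanov's theorem \cite[Section~3.5]{karatzas} there is a measure $P^u$, equivalent to $Q$, under which $W_t=B_t-\int_0^tu_sds$ is a Brownian motion, and
\begin{align}\label{eq:girsanov}
\frac{dQ}{dP^u}=\exp\left(-\int_0^Tu_t^\top dW_t-\frac12\int_0^T|u_t|^2dt\right).
\end{align}

\begin{thrm}\label{thrm:wiener}
Let $h\in L^p(Q)$ for some $1<p<\infty$, and let $c>0$. Then Eq.~\eqref{eq:support} and~\eqref{eq:bound} hold for $\mathcal P=\{P^u:|u_t|\leq c\text{ for all }t\}$, with $r=2p/(p+1)$. Hence Theorems~\ref{thrm:flat} and~\ref{thrm:discard} apply to these proposals.
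\end{thrm}
\begin{proof}
This is proved in Appendix~\ref{appendix:proof}.
\end{proof}

\appendix

\section{Proofs of the applications}\label{appendix:proof}

\begin{proof}[Proof of Theorem~\ref{thrm:discard}]
Keep the notation of the proof of Theorem~\ref{thrm:flat}, with $r\leq2$, and fix $s$ with $2-1/r<s<r$. For an integer $a\geq0$, consider the sums running forward and backward from $a$,
\begin{align*}
S^+_N=S_{a+N}-S_a,\qquad S^-_N=S_a-S_{\max(a-N,0)} .
\end{align*}
Each is a sum of at most $N$ consecutive $D_i$, so Eq.~\eqref{eq:moment}, applied to a shifted sequence, gives $\E|S^\pm_N|^r\leq2N$. Eq.~\eqref{eq:path} and~\eqref{eq:holder} did not use the martingale property. They therefore hold for $S^\pm$, with terms $Z^\pm_i$ that satisfy $\E|Z^\pm_i|\leq5\,i^{1-1/r}$. It follows that, for all $N$,
\begin{align*}
|S^\pm_N|^r\leq N^sV_a,\qquad\text{where } V_a=\sum_{i=1}^\infty\frac{|Z^+_i|+|Z^-_i|}{i^s},
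\end{align*}
and that $\E[V_a]\leq10\sum_ii^{\,1-s-1/r}<\infty$, uniformly in $a$.

Let $j\geq1$ and $2^j<k\leq2^{j+1}$, and put $a_j=I_{2^j}$ and $m=I_k-I_{t_k}$. Then $I_{t_k}\leq a_j\leq I_k$ and $m\geq\lfloor k/2\rfloor\geq2^{j-1}$. Splitting the retained samples at $a_j$ gives $|S_{I_k}-S_{I_{t_k}}|\leq2(m^sV_{a_j})^{1/r}$, and so
\begin{align*}
|\tilde\psi_k-\psi|^r\leq(4C)^r\,2^{(j-1)(s-r)}\,V_{a_j}.
\end{align*}
The expectations of the right-hand side are summable over $j$, so it tends to zero almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:wiener}]
Eq.~\eqref{eq:support} holds because $P^u$ and $Q$ are equivalent. Write $L=dQ/dP^u$. By Eq.~\eqref{eq:girsanov},
\begin{align*}
L^2\leq e^{c^2T}\exp\left(-2\int_0^Tu_t^\top dW_t-2\int_0^T|u_t|^2dt\right).
\end{align*}
The last factor is the terminal value of a positive local $P^u$-martingale that starts at $1$. Hence $\E_{P^u}[L^2]\leq e^{c^2T}$. With $\theta=2/(p+1)\in(0,1)$ we have $r=p\theta=2-\theta>1$, and H\"older's inequality gives
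\begin{align*}
\E_{P^u}|hL|^r=\E_{P^u}\left[\left(|h|^pL\right)^\theta\left(L^2\right)^{1-\theta}\right]\leq\left(\E_Q|h|^p\right)^\theta e^{(1-\theta)c^2T}.
\end{align*}
This bound does not depend on $u$, which proves Eq.~\eqref{eq:bound}.
\end{proof}

\end{document}
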